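# KERNEL-INDEPENDENT PROXY POINTS FOR TRANSLATION-INVARIANT KERNEL MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proxy point method compresses a kernel matrix block by replacing its targets with a small set of artificial ones. For general kernels, these points have been chosen heuristically or computed from the kernel at considerable cost. We prove that, for translation-invariant kernels, they can be chosen without looking at the kernel. Suppose that the sources lie in a box and that the kernel has an $r$-term separated approximation on that box and a neighborhood of the bounded target domain. For fixed dimension and geometry, $O(r\log r)$ uniformly random points in that neighborhood then control the error at every target, with high probability. No smoothness, positivity, differential equation, or incoherence is assumed. On regular cubic grids of side $n$, one explicit distribution brings the method within any fixed relative tolerance of the best rank-$r$ Frobenius error, using $O(r\log r\,\log^d n)$ weighted points and no assumption beyond translation invariance. Both counts are optimal up to the factor $\log r$, the second for large $r$ and $n\ge r^2$. Sampling on both sides gives pseudoskeleton approximations with guaranteed error and no pivot search.

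**Key words.** proxy point method, interpolative decomposition, translation-invariant kernel, random sampling, Toeplitz matrix

## 1. Introduction

Building a hierarchical representation of a kernel matrix requires low-rank approximations of many blocks $K(X_0,Y_0)$, with sources $X_0$ in a domain $\mathcal X$ and targets $Y_0$ in a domain $\mathcal Y$. The proxy point method computes an interpolative decomposition (ID) of a smaller matrix $K(X_0,Y_p)$ and reuses its coefficients for $K(X_0,Y_0)$. Its accuracy depends on the proxy points $Y_p$. For the kernels of potential theory, Green's identity suggests a surface around the sources [15]. For other kernels, that choice can fail.

Xing and Chow [20] analyzed the method for general smooth kernels and proposed computing $Y_p$ from the kernel. Their scheme samples both domains densely and performs two rank-revealing factorizations. The sampling densities are set heuristically, and the computation is repeated for each kernel and each level of the hierarchy. They use translation invariance, $K(x,y)=k(x-y)$, to share this cost among the blocks of a level.

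In this paper, we show that translation invariance makes the computation unnecessary. The probability statements below concern any one kernel, fixed before the points are drawn. Constants depend on the dimension $d$, the geometry, and the failure probability.

1. Let $\mathcal X$ be a box, and let $K$ have an $r$-term approximation of accuracy $\varepsilon$ on $\mathcal X$ times a neighborhood of the compact set $\mathcal Y$. Then $O(r\log r)$ uniformly random points in the neighborhood work for all source sets at once. The maximum error obeys a bound of the same order as the one derived in [20] for kernel-dependent points. The bound for the root-mean-square error on any prescribed target set is smaller by a factor $\sqrt r$ (Theorem 5.1).
2. For two boxes, with such an approximation on neighborhoods of both and with $\varepsilon$ known, $O(r^2\log^2 r)$ kernel evaluations determine a pseudoskeleton approximation of rank at most $r$ and maximum error $O(r^2\varepsilon)$ (Theorem 5.3).
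3. On regular grids, neither the neighborhood nor the separated approximation is needed. The singular vectors of every multilevel Toeplitz matrix obey one explicit delocalization bound (Theorem 6.1). Consequently, proxy points from a fixed distribution nearly attain the Frobenius error of the truncated SVD (Theorem 6.2). Given a tolerance and a bound on the corresponding effective rank, a pseudoskeleton approximation is determined by a number of entries that is polynomial in that bound and in the logarithm of the matrix size (Theorem 6.3).

Section 7 shows that the numbers of proxy points in Theorems 5.1 and 6.2 are nearly optimal, and that randomness is necessary in Theorem 5.1.

The proofs share one idea. A space of dimension $r$ may be hard to interpolate from random samples at some positions, but a trace identity shows that it is easy to interpolate at others. Translating sources and targets together moves any given target to an easy position. All the required translates fit into a space whose dimension is larger by only a factor $2^d$.

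## 2. Background

**2.1. Expansions and interpolative decompositions.** Kernels may be complex valued. Following [20], we say that $K$ has an *$r$-term $\varepsilon$-expansion* on $\mathcal X\times\mathcal Y$ if

$$
\Big|K(x,y)-\sum_{j=1}^r\psi_j(x)\phi_j(y)\Big|\le\varepsilon,\qquad x\in\mathcal X,\ y\in\mathcal Y. \tag{2.1}
$$

We require only that the $\phi_j$ be bounded Borel functions. No algorithm below uses them.

An ID has the form $K(X_0,Y)\approx UK(X_{\rm id},Y)$ with $X_{\rm id}\subset X_0$. We write $u_i^T$ for the rows of $U$. The symbol $|\cdot|$ denotes the size of a finite set or the volume of a domain. Boxes are parallel to the axes. For a finite list of points $Z$, let

$$
\|f\|_Z=\Big(\frac1{|Z|}\sum_{z\in Z}|f(z)|^2\Big)^{1/2}.
$$

A best rank-$r$ approximation of a matrix $A$, obtained from its SVD, is denoted by $A_r$.

**2.2. Proxy points and related methods.** Explicit proxy points have been analyzed for the Laplace kernel [19], for analytic kernels in the complex plane [14, 21], and for kernels derived from the logarithm [8]. Annuli [16] and concentric shells [9] are used more widely, with empirically chosen parameters. If the functions $\phi_j$ are known, $O(r)$ points adapted to them give a sampling projection of norm $O(\sqrt r)$ [13].

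Random sampling of kernel blocks goes back at least to Engquist and Ying [6]. Chiu and Demanet [3] proved bounds for uniform sampling under an incoherence assumption. Sampling by ridge leverage scores needs no such assumption [5], but the scores depend on the matrix.

The closest ideas come from the study of exponential sums. Borwein and Erdélyi [2] proved pointwise bounds for exactly shift-invariant spaces, and bounds of this kind control Fourier-sparse leverage scores [7]. Avron et al. [1] found a universal sampling distribution for positive definite stationary kernels on an interval. Our translation argument is related to these results. However, the dominant singular space of a general kernel block is not shift invariant, and there is no positive spectral measure to work with.

Sublinear algorithms are known for positive semidefinite Toeplitz matrices [11, 17]. They return Toeplitz approximants, which ours do not. Theorem 6.3 instead covers indefinite, non-Hermitian, and multilevel matrices.

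We also use a standard leave-one-out argument (see [4]) and the determinant argument of Kiefer and Wolfowitz [12]. Both are written out below.

## 3. Random proxy point method

The method is stated in Algorithm 3.1. The densities that we use depend only on the geometry.

> **Algorithm 3.1** Random proxy point method
>
> **Input:** $X_0$, $Y_0$, a probability density $p$, an integer $m$.
>
> **Output:** An approximation $UK(X_{\rm id},Y_0)$ of $K(X_0,Y_0)$.
>
> **Step 1:** Draw $Y_p=(y_1,\dots,y_m)$ independently from $p$.
>
> **Step 2:** Obtain $U$ and $X_{\rm id}$ from any ID of $K(X_0,Y_p)$.

**3.1. Algorithm interpretation.** The error in row $i$ is given by the function

$$
e_i(y)=K(x_i,y)-u_i^TK(X_{\rm id},y).
$$

Step 2 controls $\|e_i\|_{Y_p}$. Suppose that, for a target $y$, some vector $a\in\mathbb C^m$ satisfies $|K(x,y)-K(x,Y_p)a|\le\varepsilon'$ for all $x\in\mathcal X$. Linearity and the Cauchy–Schwarz inequality give

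$$
|e_i(y)|\le\sqrt m\,\|a\|_2\,\|e_i\|_{Y_p}+(1+\|u_i\|_1)\,\varepsilon'. \tag{3.1}
$$

This holds for every $X_0$ and every ID, even if they depend on $Y_p$. It therefore suffices to show that such vectors $a$ exist and are short.

**3.2. Connection with pseudoskeleton approximation.** For $\tau>0$, let $W_\tau^\dagger$ be the pseudoinverse of a matrix $W$ after all singular values at most $\tau$ are set to zero. Suppose that

$$
A=PWQ+E_0,\qquad C=PW+E_1,\qquad R=WQ+E_2.
$$

With $M=W_\tau^\dagger$, we have

$$
A-CMR=E_0+P(W-WMW)Q-PWME_2-E_1MWQ-E_1ME_2.
$$

In the spectral norm, $\|W-WMW\|\le\tau$ and $\|M\|\le1/\tau$. Also, $WM$ and $MW$ are orthogonal projectors. Hence

$$
\|A-CW_\tau^\dagger R\|\le\|E_0\|+\tau\|P\|\|Q\|+\|P\|\|E_2\|+\|E_1\|\|Q\|+\frac{\|E_1\|\|E_2\|}{\tau}. \tag{3.2}
$$

We will use (3.2) to combine sampling of rows with sampling of columns.

## 4. Error analysis

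We first isolate the property that translation invariance will supply.

**Definition 4.1.** Let $\rho\ge1$ be an integer and let $\kappa\ge1$. A kernel $K$ and a density $p$ satisfy the *shift condition* at $y$, with parameters $(\rho,\kappa,\varepsilon)$, if there is a compact set $B\subset\mathbb R^d$ of positive volume such that

1. $p\ge 1/(\kappa|B|)$ on $y+B-B$;
2. the kernel $\widetilde K((x,t),z)=K(x,y+z-t)$ has a $\rho$-term $\varepsilon$-expansion on $(\mathcal X\times B)\times B$.

Throughout this section, we assume that the shift condition holds at every $y\in\mathcal Y$ with the same parameters, and that (2.1) holds. The set $B$ may depend on $y$.

**4.1. A single target.** Fix $y\in\mathcal Y$. Let $V$ be the span of the $\rho$ functions of $z\in B$ in the expansion of $\widetilde K$.

Draw $z_0,z_1,\dots,z_{4\rho}$ independently and uniformly from $B$. Let $\Pi$ be the orthogonal projector onto

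$$
\{(v(z_0),\dots,v(z_{4\rho})):v\in V\}\subset\mathbb C^{4\rho+1}.
$$

Its trace is at most $\rho$, and its diagonal entries have the same distribution. Thus $\mathbb E\,\Pi_{00}<1/4$, and $\Pi_{00}\le1/2$ with probability greater than $1/2$.

On this event, put $a_j=\Pi_{0j}/(1-\Pi_{00})$ for $j\ge1$. We have $v(z_0)=\sum_{j\ge0}\Pi_{0j}v(z_j)$ for $v\in V$, and $\sum_{j\ge0}|\Pi_{0j}|^2=\Pi_{00}$. Therefore

$$
v(z_0)=\sum_{j=1}^{4\rho}a_jv(z_j)\quad\text{for all }v\in V,\qquad \|a\|_2^2=\frac{\Pi_{00}}{1-\Pi_{00}}\le1. \tag{4.1}
$$

By Fubini's theorem, there is a deterministic $t\in B$ such that (4.1) holds for $z_0=t$ with probability at least $1/2$ over the other points. Fix this $t$.

For each $x\in\mathcal X$, the function $z\mapsto K(x,y+z-t)$ is within $\varepsilon$ of $V$ on $B$. Its value at $z=t$ is $K(x,y)$. Consequently, (4.1) implies

$$
\Big|K(x,y)-\sum_{j=1}^{4\rho}a_jK(x,y+z_j-t)\Big|\le(1+\|a\|_1)\varepsilon\le3\sqrt\rho\,\varepsilon,\qquad x\in\mathcal X. \tag{4.2}
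$$

Thus $4\rho$ uniform points in $y+B-t$ reproduce the target $y$ with probability at least $1/2$.

We next find many such groups in $Y_p$. By the first part of the shift condition, $p$ is a mixture that gives weight $1/\kappa$ to the uniform density on $y+B-t$. Call a proxy point *marked* if it comes from that component. By the Chernoff bound, at least $m/(2\kappa)$ points are marked, except with probability $e^{-m/(8\kappa)}$.

Assume $m\ge8\kappa\rho$. From the marked points, form

$$
J=\Big\lfloor\frac m{8\kappa\rho}\Big\rfloor\ge\frac m{16\kappa\rho}
$$

disjoint groups of size $4\rho$. Conditionally on the marks, these groups are independent. By Hoeffding's inequality, at least $J/4$ of them satisfy (4.1), except with probability $e^{-J/8}$.

Average the coefficient vectors of the successful groups. Their supports are disjoint, so the average has squared norm at most $4/J$. We conclude that, except with probability $2e^{-m/(128\kappa\rho)}$, there is $a(y)\in\mathbb C^m$ with

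$$
\|a(y)\|_2\le8\sqrt{\kappa\rho/m},\qquad \sup_{x\in\mathcal X}|K(x,y)-K(x,Y_p)a(y)|\le3\sqrt\rho\,\varepsilon. \tag{4.3}
$$

**4.2. All targets.** It is enough to have (4.3) at $O(r^2)$ deterministic targets. Let $\Phi=(\phi_1,\dots,\phi_r)^T$ come from (2.1). If $\Phi$ vanishes on $\mathcal Y$, the bounds below are trivial. Otherwise, we may assume that its components are linearly independent, since decreasing $r$ only improves the bounds.

Let $\mathcal C$ be the convex hull of the matrices $\Phi(y)\Phi(y)^*$, $y\in\mathcal Y$. It lies in a real vector space of dimension $r^2$.

First fix a finite set $Y_0\subset\mathcal Y$. Apply Carathéodory's theorem to the average of $\Phi\Phi^*$ over $Y_0$. It gives at most $r^2+1$ points $\xi_l\in Y_0$ and probability weights $w_l$ such that $\|v\|_{Y_0}^2=\sum_lw_l|v(\xi_l)|^2$ for every $v\in\operatorname{span}\{\phi_j\}$. The function $e_i$ is uniformly within $(1+\|u_i\|_1)\varepsilon$ of this span. Hence

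$$
\|e_i\|_{Y_0}\le\max_l|e_i(\xi_l)|+2(1+\|u_i\|_1)\varepsilon. \tag{4.4}
$$

To treat all of $\mathcal Y$, let $G_*$ maximize the determinant over the compact set $\overline{\mathcal C}$. It is positive definite. Differentiating $\log\det$ along the segment from $G_*$ to $\Phi(y)\Phi(y)^*$ gives $\Phi(y)^*G_*^{-1}\Phi(y)\le r$.

Choose $G\in\mathcal C$ with $G\succeq G_*/2$. Write $G=\sum_lw'_l\Phi(\zeta_l)\Phi(\zeta_l)^*$ as a convex combination using at most $r^2+1$ points $\zeta_l\in\mathcal Y$. For $y\in\mathcal Y$, the numbers $b_l=w_l'\Phi(\zeta_l)^*G^{-1}\Phi(y)$ satisfy

$$
\Phi(y)=\sum_lb_l\Phi(\zeta_l),\qquad \sum_l|b_l|\le\big(\Phi(y)^*G^{-1}\Phi(y)\big)^{1/2}\le\sqrt{2r}.
$$

In particular, $|K(x,y)-\sum_lb_lK(x,\zeta_l)|\le2\sqrt{2r}\,\varepsilon$. If (4.3) holds at every $\zeta_l$, then $\widetilde a(y)=\sum_lb_l\,a(\zeta_l)$ satisfies

$$
\|\widetilde a(y)\|_2\le8\sqrt{2r\kappa\rho/m},\qquad \sup_{x\in\mathcal X}|K(x,y)-K(x,Y_p)\widetilde a(y)|\le5\sqrt{2r\rho}\,\varepsilon. \tag{4.5}
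$$

There are at most $4r^2$ points $\xi_l$ and $\zeta_l$ in total. A union bound over them, together with (3.1), (4.4), and (4.5), proves the following theorem.

**Theorem 4.2 (Error bound for random proxy points).** *Let $K$ have an $r$-term $\varepsilon$-expansion on $\mathcal X\times\mathcal Y$. Let $K$ and $p$ satisfy the shift condition with parameters $(\rho,\kappa,\varepsilon)$ at every point of $\mathcal Y$. Fix a finite set $Y_0\subset\mathcal Y$ and $\eta\in(0,1)$, and take*

$$
m\ge128\,\kappa\rho\log(8r^2/\eta).
$$

*With probability at least $1-\eta$, vectors satisfying (4.5) exist for all $y\in\mathcal Y$, and*

$$
\|e_i\|_{Y_0}\le\mathcal E_i,\qquad \sup_{y\in\mathcal Y}|e_i(y)|\le\sqrt{2r}\,\mathcal E_i
$$

*for all finite $X_0\subset\mathcal X$, all IDs, and all rows $i$, where*

$$
\mathcal E_i=8\sqrt{\kappa\rho}\,\|e_i\|_{Y_p}+5\sqrt\rho\,(1+\|u_i\|_1)\,\varepsilon.
$$

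## 5. Proxy point selection

**5.1. Translation-invariant kernels.** Let $K(x,y)=k(x-y)$. Then

$$
K(x,y+z-t)=K(x+t,y+z). \tag{5.1}
$$

The second part of the shift condition thus asks for an expansion on $(\mathcal X+B)\times(y+B)$, whatever the shape of $\mathcal X$. When $\mathcal X$ is a box, no assumption on the enlarged source domain is needed.

Suppose that all sides of $\mathcal X$ have length at least $\delta$. Put $B=[0,\delta]^d$ and $\widehat{\mathcal Y}=\mathcal Y+[-\delta,\delta]^d$, and assume (2.1) on $\mathcal X\times\widehat{\mathcal Y}$. The box $\mathcal X+B$ is the union of the boxes $\mathcal X+v$ over the $2^d$ vertices $v$ of $B$. Given $(x,t)$, choose $v$ with $x'=x+t-v\in\mathcal X$. Then

$$
K(x,y+z-t)=K(x',y+z-v),\qquad y+z-v\in\widehat{\mathcal Y}.
$$

As a function of $z\in B$, this is within $\varepsilon$ of the span of the $2^dr$ functions $\phi_j(y+z-v)$. The uniform density on $\widehat{\mathcal Y}$ therefore satisfies the shift condition with $\rho=2^dr$ and $\kappa=|\widehat{\mathcal Y}|/\delta^d$. Theorem 4.2 now gives our main result.

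**Theorem 5.1 (Kernel-independent proxy points).** *Let $\mathcal X$ be a box with sides at least $\delta>0$, let $\mathcal Y$ be compact, and put $\kappa=|\widehat{\mathcal Y}|/\delta^d$. Let $K$ be any translation-invariant kernel with an $r$-term $\varepsilon$-expansion on $\mathcal X\times\widehat{\mathcal Y}$. Fix a finite set $Y_0\subset\mathcal Y$ and $\eta\in(0,1)$. Draw*

$$
m\ge2^{d+7}\kappa\,r\log(8r^2/\eta)
$$

*proxy points independently and uniformly from $\widehat{\mathcal Y}$. With probability at least $1-\eta$, for all finite $X_0\subset\mathcal X$, all IDs, and all rows $i$,*

$$
\|e_i\|_{Y_0}\le\alpha\sqrt r\,\Big(\|e_i\|_{Y_p}+(1+\|u_i\|_1)\varepsilon\Big), \tag{5.2}
$$

$$
\sup_{y\in\mathcal Y}|e_i(y)|\le\alpha\,r\,\Big(\|e_i\|_{Y_p}+(1+\|u_i\|_1)\varepsilon\Big), \tag{5.3}
$$

*where $\alpha=8(2^{d+1}\kappa)^{1/2}$.*

For an ID of rank $O(r)$ with bounded coefficients, (5.3) is of order $r\|e_i\|_{Y_p}+r^2\varepsilon$. This is the order of the bound [20, (5.5)] for points computed from the kernel.

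Using more than $r$ proxy points need not increase the rank of the ID. The matrix $K(X_0,Y_p)$ is entrywise within $\varepsilon$ of a matrix of rank at most $r$. Rows of maximal volume in that matrix give, by Cramer's rule, an ID of rank at most $r$ with $|U_{ij}|\le1$ and $\|e_i\|_{Y_p}\le(r+1)\varepsilon$.

**5.2. Far fields spanning many levels.** In an $\mathcal H^2$ matrix, the far field can be much larger than the source box. A graded density avoids paying for its volume. Let

$$
\mathcal X=[-1,1]^d,\qquad\mathcal Y=\{3\le\|y\|_\infty\le D\},
$$

and define

$$
p(z)=\frac{\|z\|_\infty^{-d}}{d\,2^d\log D},\qquad 2\le\|z\|_\infty\le2D. \tag{5.4}
$$

Assume the usual admissibility condition: $K$ has an $r$-term $\varepsilon$-expansion on any two cubes of equal side $s\in[1/2,D/6]$ whose distance in the maximum norm is at least $s$.

For $y\in\mathcal Y$, let $B$ be the cube centered at the origin with side $s=\|y\|_\infty/6$. The cube $\mathcal X+B$ is a union of at most $5^d$ cubes of side $s$, and its distance from $y+B$ is at least $3s$. Combining their expansions in (5.1) gives $\rho=5^dr$. On $y+B-B$ we have $5s\le\|z\|_\infty\le7s$, so we may take $\kappa=d\,14^d\log D$.

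Each dyadic shell of $\mathcal Y$ is covered by $O_d(1)$ of the cubes $y+B$. Piecing together their expansions gives an $\varepsilon$-expansion on $\mathcal X\times\mathcal Y$ with $r'=O_d(r\log D)$ terms. We obtain the following.

**Corollary 5.2.** *For a translation-invariant kernel satisfying this admissibility condition, the conclusions of Theorem 4.2 hold with the above $\rho$ and $\kappa$, and with $r'$ in place of $r$, using*

$$
m=O_d\big(r\log D\,\log(2r\log D/\eta)\big)
$$

*points drawn from (5.4).*

**5.3. Kernels that are not translation invariant.** The second part of the shift condition also holds if every $K(x,\cdot)$ is within $\varepsilon$, on $y+B-B$, of one $\rho$-dimensional translation-invariant space of continuous functions. A basis of that space supplies the expansion of $\widetilde K$. Examples are polynomials of bounded degree and spans of plane waves. Theorem 4.2 therefore also covers kernels with such local approximations, regardless of how they depend on $x$.

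**5.4. Sampling both domains.** Let both $\mathcal X$ and $\mathcal Y$ be boxes with sides at least $\delta$, and assume (2.1) on $\widehat{\mathcal X}\times\widehat{\mathcal Y}$, where $\widehat{\mathcal X}=\mathcal X+[-\delta,\delta]^d$. Draw $m$ uniform points $X_p$ in $\widehat{\mathcal X}$ and $m$ uniform points $Y_p$ in $\widehat{\mathcal Y}$. Put $W=K(X_p,Y_p)$ and $\kappa=\max(|\widehat{\mathcal X}|,|\widehat{\mathcal Y}|)/\delta^d$, and define $\alpha$ as before.

Apply (4.5) to the pair $(\widehat{\mathcal X},\mathcal Y)$, and apply it to the transposed kernel on $(\widehat{\mathcal Y},\mathcal X)$. For each $x\in\mathcal X$ and $y\in\mathcal Y$, we obtain a row vector $P$ and a column vector $Q$, both of norm at most $\alpha r/\sqrt m$. All entries of

$$
E_1=K(x,Y_p)-PW,\qquad E_2=K(X_p,y)-WQ
$$

are at most $\alpha r\varepsilon$ in modulus, as is $K(x,y)-K(x,Y_p)Q$. Thus $\|E_1\|,\|E_2\|\le\alpha r\varepsilon\sqrt m$, and

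$$
|K(x,y)-PWQ|\le\alpha r\varepsilon+|E_1Q|\le2\alpha^2r^2\varepsilon.
$$

With $\tau=m\varepsilon$, each of the other four terms in (3.2) is at most $\alpha^2r^2\varepsilon$. Moreover, (2.1) gives $\sigma_{r+1}(W)\le m\varepsilon$. This proves the next theorem.

**Theorem 5.3 (Pseudoskeletons without pivoting).** *In the setting of this subsection, let $K$ be translation invariant, let $\varepsilon>0$, and take $m\ge2^{d+7}\kappa r\log(16r^2/\eta)$. The matrix $W_{m\varepsilon}^\dagger$ has rank at most $r$. With probability at least $1-\eta$,*

$$
\sup_{x\in\mathcal X,\,y\in\mathcal Y}\big|K(x,y)-K(x,Y_p)\,W_{m\varepsilon}^\dagger\,K(X_p,y)\big|\le6\alpha^2r^2\varepsilon.
$$

The order $r^2\varepsilon$ is that of the classical bound for a submatrix of maximal volume [10]. Here no submatrix has to be searched for.

## 6. Relative error on grids

We now compare the method with the SVD of the block itself. Let $X=\{0,\dots,n-1\}^d$, and let $Y\subset\mathbb Z^d$ be a disjoint union of $b$ translates of $X$. Let $k:\mathbb Z^d\to\mathbb C$ be arbitrary and put $A=K(X,Y)$. For $b=1$, this is a general $d$-level Toeplitz matrix with levels of size $n$.

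For $y\in Y$, let $\bar y\in X$ be its position within its own cube. Define

$$
w_i(y)=\min(\bar y_i+1,\,n-\bar y_i),\qquad w(y)=\prod_{i=1}^dw_i(y),\qquad p(y)=\frac1{H\,w(y)}. \tag{6.1}
$$

The normalizing constant satisfies $H=\sum_y1/w(y)\le b(2+2\log n)^d$.

Draw $y_1,\dots,y_m$ independently from $p$. Let $S$ be the matrix whose $j$th column is the coordinate vector of $y_j$ divided by $\sqrt{mp(y_j)}$. The weighted proxy matrix is $C=AS$.

**6.1. A universal leverage bound.** Fix $\lambda>0$. For finite $X',Y'\subset\mathbb Z^d$, let $A'=K(X',Y')$, with columns $a_y$. The ridge leverage score of $y\in Y'$ is

$$
\ell(y;X',Y')=a_y^*(A'A'^*+\lambda I)^{-1}a_y=\max_{c\ne0}\frac{|f_c(y)|^2}{\sum_{z\in Y'}|f_c(z)|^2+\lambda\|c\|_2^2}, \tag{6.2}
$$

where $f_c(z)=\sum_{x\in X'}c_xK(x,z)$. The scores sum to

$$
N(X',Y')=\sum_j\frac{\sigma_j(A')^2}{\sigma_j(A')^2+\lambda}.
$$

The quantity $N$ is unchanged when both sets are translated together. It is monotone in each set, since deleting rows or columns cannot increase singular values. It is also subadditive in $X'$. Indeed, a partition of the rows splits $G=A'^*A'$ into positive semidefinite parts $G_i$, and

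$$
\operatorname{tr}G(G+\lambda I)^{-1}=\sum_i\operatorname{tr}G_i(G+\lambda I)^{-1}\le\sum_i\operatorname{tr}G_i(G_i+\lambda I)^{-1}.
$$

Fix $y\in Y$ and let $B=\prod_i\{0,\dots,w_i(y)-1\}$. Then $|B|=w(y)$ and $y+B-B\subset Y$.

Translate a coefficient vector $c$ on $X$ by $t\in B$. The result is supported in $X+B$, has the same norm, and generates the function $f_c(\cdot-t)$. This function takes the value $f_c(y)$ at $y+t$. Its sum of squared moduli over $y+B$ is at most that of $f_c$ over $Y$. By (6.2),

$$
\ell(y;X,Y)\le\ell(y+t;X+B,y+B),\qquad t\in B.
$$

Sum over $t$, and cover $X+B$ by the sets $X+v$, where $v$ runs over the vertices of $B$. This gives

$$
w(y)\,\ell(y;X,Y)\le N(X+B,y+B)\le\sum_vN(X,y+B-v)\le2^dN(X,Y).
$$

Writing the score in terms of the SVD yields the following theorem.

**Theorem 6.1 (Delocalization).** *Let $\sigma_j$ and $v_j$ be the singular values and right singular vectors of $A$. For every $k$, every $\lambda>0$, and every $y\in Y$,*

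$$
\sum_j\frac{\sigma_j^2}{\sigma_j^2+\lambda}\,|v_j(y)|^2\le\frac{2^d}{w(y)}\sum_j\frac{\sigma_j^2}{\sigma_j^2+\lambda}.
$$

**6.2. Comparison with the SVD.** We follow the method of ridge leverage sampling [5], using this form of the matrix Bernstein inequality [18, Chapter 7]. Let $Z_j$ be independent centered Hermitian matrices with $\|Z_j\|\le L$ and $\sum_j\mathbb EZ_j^2\preceq\Lambda$. For $\gamma\ge\|\Lambda\|^{1/2}+L/3$,

$$
\mathbb P\Big(\Big\|\sum_jZ_j\Big\|\ge\gamma\Big)\le8\,\frac{\operatorname{tr}\Lambda}{\|\Lambda\|}\exp\Big(-\frac{\gamma^2/2}{\|\Lambda\|+L\gamma/3}\Big). \tag{6.3}
$$

Put $T=\|A-A_r\|_F^2$ and assume first that $T>0$. Choose $\lambda=T/r$, so that $N(X,Y)\le2r$. Let $G=AA^*$, and let $g_j$ be the columns of $(G+\lambda I)^{-1/2}C$. Theorem 6.1 gives

$$
\|g_j\|_2^2\le L:=2^{d+1}rH/m.
$$

The matrices $Z_j=g_jg_j^*-\mathbb Eg_jg_j^*$ have norm at most $L$, and $\sum_j\mathbb EZ_j^2\preceq LG(G+\lambda I)^{-1}$. Obtain $\Lambda$ from this upper bound by raising its largest eigenvalue to $L$. Then $\|\Lambda\|=L$ and $\operatorname{tr}\Lambda\le3rL$.

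Let $0<\gamma\le1/4$ and suppose that $L\le\gamma^2/(3\log(24r/\eta))$. By (6.3), with probability at least $1-\eta$,

$$
-\gamma(G+\lambda I)\preceq G-CC^*\preceq\gamma(G+\lambda I). \tag{6.4}
$$

Let $\Pi$ and $\Pi_0$ be the orthogonal projectors onto the ranges of $C_r$ and $A_r$. Let $\Omega$ project onto the sum of these ranges, and put $T'=\|A-\Pi A\|_F^2$. Both $\Omega-\Pi$ and $\Omega-\Pi_0$ are orthogonal projectors of rank at most $r$. Since $\operatorname{tr}CC^*\Pi\ge\operatorname{tr}CC^*\Pi_0$, (6.4) gives

$$
\begin{aligned}
T'-T&=\operatorname{tr}G(\Pi_0-\Pi)\\
&\le\operatorname{tr}(G-CC^*)\big[(\Omega-\Pi)-(\Omega-\Pi_0)\big]\\
&\le\gamma(T'+r\lambda)+\gamma(T+r\lambda).
\end{aligned}
$$

Thus $T'\le T(1+3\gamma)/(1-\gamma)$, which is at most $(1+\theta)^2T$ when $\gamma=\theta/4$.

If $T=0$ and $A\ne0$, take $\lambda$ to be the smallest positive eigenvalue of $G$. Again $N(X,Y)\le2r$. Now (6.4) forces $C$ and $A$ to have the same range, so $T'=0$. We have proved the following.

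**Theorem 6.2 (Relative error).** *Let $\theta\in(0,1]$ and $\eta\in(0,1)$, and draw*

$$
m\ge96\cdot2^dH\,r\,\theta^{-2}\log(24r/\eta)
$$

*proxy points from (6.1). For each function $k$, with probability at least $1-\eta$, the orthogonal projector $\Pi$ onto the range of $C_r$ satisfies*

$$
\|A-\Pi A\|_F\le(1+\theta)\|A-A_r\|_F.
$$

**6.3. Approximation from few entries.** Let $b=1$. Theorem 6.1 then applies to rows as well as columns. Let $S'$ be an independent weighted sampling matrix for $m$ rows, with the same probabilities. Put $R=S'A$ and $W=S'AS$.

Suppose that a tolerance $\tau>0$ and a number $s\ge1$ satisfy

$$
\sum_j\min(1,\sigma_j^2/\tau^2)\le s. \tag{6.5}
$$

For example, $s=2r$ is valid whenever $\tau^2\ge\|A-A_r\|_F^2/r$.

Split the SVD as $A=U\Sigma V^*+E$, where $\Sigma$ contains the singular values larger than $\tau$. Form a matrix $Z$ by stacking $V^*$ above $E/\tau$. Then $\|Z\|_F^2\le s$. By Theorem 6.1 with $\lambda=\tau^2$, its columns $z_y$ satisfy $\|z_y\|_2^2\le\beta p(y)$, where $\beta=2^{d+1}sH$. Independence of the samples gives

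$$
\mathbb E\|ZSS^*Z^*-ZZ^*\|_F^2\le\frac1m\sum_y\frac{\|z_y\|_2^4}{p(y)}\le\frac{\beta s}m. \tag{6.6}
$$

Put $F_1=S'U$, $F_2=S^*V$, and $E'=S'ES$, so that $W=F_1\Sigma F_2^*+E'$. Since $\mathbb E\,S'^*S'=I$ and $EV=0$, an off-diagonal block of (6.6) gives

$$
\mathbb E\|E'F_2\|_F^2=\mathbb E\|ESS^*V\|_F^2\le\tau^2\beta s/m.
$$

The two corresponding estimates hold with rows and columns exchanged. If $m\ge16\beta s/\eta$, four applications of Markov's inequality show that, with probability at least $1-\eta$,

$$
\|F_i^*F_i-I\|\le\tfrac12,\qquad \|ES\|^2,\ \|S'E\|^2\le\tfrac32\tau^2,\qquad \|F_1^*E'\|,\ \|E'F_2\|\le\tfrac12\tau.
$$

Take $P=U(F_1^*F_1)^{-1}F_1^*$ and $Q=F_2(F_2^*F_2)^{-1}V^*$, with $P=Q=0$ if $\Sigma$ is empty. Then $\|P\|,\|Q\|\le\sqrt2$ and $\|PE'\|,\|E'Q\|\le\tau$. The three residuals in Subsection 3.2 are

$$
E_0=E-PE'Q,\qquad E_1=ES-PE',\qquad E_2=S'E-E'Q.
$$

Each has norm at most $3\tau$, so the right side of (3.2) is at most $23\tau$.

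Finally, $W$ has at most $\operatorname{rank}\Sigma+\|E'\|_F^2/\tau^2$ singular values above $\tau$. The expectation of this bound is at most $s$. These estimates give the following theorem.

**Theorem 6.3 (Sublinear pseudoskeleton approximation).** *Let $b=1$, let $k$ be arbitrary, and let $\tau$ and $s$ satisfy (6.5). Sample $m\ge2^{d+5}Hs^2/\eta$ rows and $m$ columns from (6.1). Then $\mathbb E\operatorname{rank}W_\tau^\dagger\le s$, and with probability at least $1-\eta$,*

$$
\|A-CW_\tau^\dagger R\|_2\le23\,\tau.
$$

The factors $C$ and $R$ are specified by indices and weights. For fixed $d$ and $\eta$, computing the representation therefore reads only $O(s^4\log^{2d}n)$ entries of $A$.

## 7. Lower bounds

**7.1. The hypotheses and factors in Theorem 5.1.** Assume that $\mathcal Y$ has nonempty interior, and fix $x_0\in\mathcal X$. The function $K(x_0,\cdot)$ is the residual of an ID of rank zero. Each example below has an exact expansion, so that $\varepsilon=0$. Superscripts denote coordinates.

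*Randomness is necessary.* Let $Y_p$ be any fixed finite set. The kernel $\sin\omega(x^1-y^1)$ has two terms. By simultaneous Diophantine approximation, there are arbitrarily large $\omega$ for which $K(x_0,\cdot)$ is arbitrarily small on $Y_p$. Its maximum modulus on $\mathcal Y$ is 1. Thus no finite factor can replace $\alpha r$ in (5.3) for this $Y_p$.

*The neighborhood is necessary.* Suppose that the points are drawn from a density on $\mathcal Y$ itself. Almost surely, none maximizes $y^1$ over $\mathcal Y$. For the one-term kernel $e^{\omega(y^1-x^1)}$, the ratio of $\sup_{\mathcal Y}|K(x_0,\cdot)|$ to $\|K(x_0,\cdot)\|_{Y_p}$ tends to infinity with $\omega$.

*Low rank alone is insufficient.* If $K(x,y)=\phi(y)$ with $\phi$ a sufficiently narrow bump, then $K$ vanishes at all the random proxy points with high probability.

*At least $r$ points and the factor $\sqrt r$ are necessary.* Fix $y_0\in\mathcal Y$ and take

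$$
K(x,y)=\sum_{j=1}^r\exp\big(\mathrm ij\omega(x^1-y^1-x_0^1+y_0^1)\big).
$$

The functions $K(x,\cdot)$ span a space of dimension $r$. With fewer than $r$ proxy points, some ID residual vanishes on $Y_p$ but not on $\mathcal Y$. Also, $K(x_0,y_0)=r$, while $\mathbb E\|K(x_0,\cdot)\|_{Y_p}^2\to r$ as $\omega\to\infty$ by the Riemann–Lebesgue lemma. Taking $Y_0=\{y_0\}$ shows that the factor $\sqrt r$ multiplying $\|e_i\|_{Y_p}$ in (5.2) has the right order.

**7.2. The number of points on grids.** Let $b=1$ and fix $\Gamma\ge1$. After reversing the row indices, the matrices of Section 6 are exactly those of the form $A(x,y)=h(x+y)$ with $x,y\in X$. Put

$$
J=\lceil3\cdot8^dd\,\Gamma\rceil,\qquad q=\lfloor r^{1/d}/(2J)\rfloor,
$$

and assume $r\ge(2J)^d$. Choose lengths $D_i=2q4^{j_i}$ with integers $j_i\ge0$ and $2D_i\le n$. Let $\Delta=\prod_iD_i$. With $\varphi(t)=\max(0,1-2|t-3/2|)$, define

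$$
h(z)=\mathbf 1_{q\mathbb Z^d}(z)\prod_{i=1}^d\varphi(z_i/D_i).
$$

We first bound the best rank-$r$ error. In the factors $\varphi((x_i+y_i)/D_i)$, round $x_i/D_i$ up to a multiple of $1/J$. Their product then has at most $(2J)^d$ distinct nonzero rows. The periodic factor has rank at most $q^d$. The modified matrix therefore has rank at most $(2Jq)^d\le r$. At most $(2^d\Delta)^2/q^d$ entries change, each by at most $2d/J$. Hence

$$
\|A-A_r\|_F^2\le\frac{4^{d+1}d^2\Delta^2}{J^2q^d}. \tag{7.1}
$$

Now consider the rows with $x_i<D_i/2$ for all $i$. Each residue class modulo $q$ contains $\Delta/(2q)^d$ of them. Since $\varphi\ge1/2$ on $[5/4,7/4]$, each such row has squared norm at least $4^{-d}\Delta/(2q)^d$. Its nonzero entries lie in columns with $y\equiv-x\pmod q$ inside the box

$$
Q_D=\prod_i(D_i/2,\,2D_i).
$$

Suppose that $Y_p$ has fewer than $q^d/2$ points in $Q_D$. For at least half of the residue classes, all these rows then vanish in $A(X,Y_p)$. Every matrix $M$ consequently satisfies

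$$
\|A-A(X,Y_p)M\|_F^2\ge\frac{\Delta^2}{2\cdot16^dq^d}>\Gamma^2\|A-A_r\|_F^2,
$$

by (7.1) and the choice of $J$.

A kernel-independent selection that succeeds with probability at least $1/2$ must therefore put at least $q^d/4$ points in each $Q_D$, in expectation. These boxes are disjoint, and there are $\lfloor\log_4(n/q)\rfloor^d$ of them. We have $q\ge r^{1/d}/(4J)$, and $n/q\ge\sqrt n$ when $n\ge r^2$. This proves the last theorem.

**Theorem 7.1 (Lower bound).** *For every $d$ and $\Gamma\ge1$, there are $c>0$ and $r_0$ with the following property. Let $b=1$, $r\ge r_0$, and $n\ge r^2$. Let $Y_p\subset Y$ be a random set whose distribution does not depend on $k$. Suppose that, for each $k$,*

$$
\min_M\|A-K(X,Y_p)M\|_F\le\Gamma\|A-A_r\|_F
$$

*with probability at least $1/2$. Then $\mathbb E|Y_p|\ge c\,r\log^dn$. The points need not be independent.*

## 8. Conclusion

For a translation-invariant kernel that has low rank on a source box and a neighborhood of the target domain, proxy points can be selected from the geometry and a bound on the rank alone. In fixed geometry, ignoring the kernel costs at most a logarithmic factor in the number of points. On regular grids, one distribution gives nearly the accuracy of the SVD for every translation-invariant kernel.

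Our constants are not optimized and grow exponentially with the dimension, and we have not measured the oversampling needed in practice. It also remains open whether a kernel-independent selection, possibly with dependent points, can remove the factor $\log r$.
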